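# One Mode per Bank: A Fixed-Size Laplace-Pole Cascade Identifies the Law of Its Input

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a stationary process is visible to a network of fixed size? Ko et al. (2026) proved that the mode energies of their model ALPHABET determine the second-order spectrum of the features entering a pole bank. We prove that the energy of one cascaded mode, as a function of the weights on any set of positive volume, determines the entire law of the raw input. Almost every choice of weights therefore separates any countable collection of distinct stationary laws, whatever the range or order of the dependence in which they differ. One mode per bank is enough.

For $C$ input channels, feature width $2C+3$ suffices with no moment, mixing, or density assumption. Width $C+2$ suffices for light tails, and width $\max(3,C+1)$ for bounded inputs. For bounded inputs with continuous densities, a network of width $D\ge3$ has the property if and only if $D\ge C$. The proof rests on a Cramér–Wold theorem whose number of parameters does not grow with the length of the window.

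## 1 Introduction

A compact sequence model can distinguish two classes only if its summary statistics differ between them. ALPHABET (Ko et al. 2026) summarizes a sequence by the energies and lag moments of two cascaded banks of stable poles. Its main theorem says that these energies identify the spectrum of a fixed feature process, and that almost every mode separates finitely many classes whose feature spectra differ. Its authors note that this covers neither the information lost in the encoder nor class differences of higher order.

These restrictions might seem forced by the size of the model. Two stationary laws may first differ on a window of any length $L$. The usual tests for equality of laws on such a window have $CL$ parameters, whereas the network has a fixed number. We show that both restrictions can nevertheless be removed without changing the architecture.

There are three results. First, the energy of a single cascaded mode is characteristic for the law of the input. For univariate Gaussian or bounded inputs this holds under $D\ge3$, the width hypothesis of the spectral theorem. Second, the required width is optimal on one class of inputs and within an additive constant on two others, and the second bank is necessary. Third, we prove the uniqueness theorem behind the first result: one linear sum and $C+1$ exponential sums, with fixed temporal weights, determine a light-tailed measure on $\mathbb R^{L\times C}$ for every $L$.

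## 2 Related Work

**Statistics that identify a process.** The closest result is Theorem 1 of Ko et al. (2026), which we use as one step of our proof. Scattering moments capture non-Gaussian structure through cascades of increasing depth (Mallat 2012; Czaja, Kolstoe, and Koralov 2026). Signature moments characterize laws through tensors of all orders (Chevyrev and Oberhauser 2022). Wieck-Sosa and Shalizi (2026), building on Amir et al. (2023), identify analytic $p$-parameter models with $2p+1$ random Fourier features. Their features act on a window chosen long enough to identify the model. As in these last two works and in Ko et al., we obtain genericity from the zero sets of analytic functions.

**Universal recurrent models.** Linear recurrences with nonlinear readouts are universal when the state dimension may grow (Boyd and Chua 1985; Gonon and Ortega 2020). The finite-width theorem of Orvieto et al. (2024) takes the state dimension at least as large as the dimension of the input set, in general $CL$. Our sizes depend on $C$ alone. Yarotsky (2021) uses irrational windings on a torus to build universal networks with special activations and size depending only on the input dimension. Rational independence plays a related role here.

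**Restricted projections.** Projections in directions lying on an algebraic hypersurface do not determine a measure, even one of compact support (Bélisle, Massé, and Ransford 1997; Cuesta-Albertos, Fraiman, and Ransford 2007). A real linear readout of $M$ modes has Hankel rank at most $2M$, so on windows longer than $4M$ it meets this obstruction. Our positive result must therefore use the nonlinear lift. Our counterexamples adapt the differential-operator construction from this literature.

## 3 The Two-Bank Cascade

**Notation and shapes.** We use the network of Ko et al. on a fully observed unit grid. The input $X=(X_t)_{t\in\mathbb Z}$ is strictly stationary in $\mathbb R^C$. The feature width is $D$, and each bank has $M$ modes, with $1\le M\le D/2$. The SiLU activation, RMS normalization, and depthwise convolution are
$$
\sigma(u)=\frac{u}{1+e^{-u}},\qquad
\mathsf N(h)=\frac{h}{R(h)},\qquad R(h)=\Big(\varepsilon+\frac1D\sum_d h_d^2\Big)^{1/2},
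$$
$$
(k*H)_{t,d}=\sum_{l\in\{-8,-4,0,4,8\}}k_{d,l}H_{t+l,d}.
$$
Here $\varepsilon>0$ is the usual fixed normalization constant. The *identity taps* are those with $k*H=H$.

### 3.1 Stationary pole dynamics

Bank $r\in\{1,2\}$ has a frame $A_r\in\mathbb R^{D\times2M}$ with orthonormal columns. Columns $m$ and $M+m$ are the real and imaginary parts of a vector $c_{r,m}\in\mathbb C^D$. With poles $\lambda_{r,m}=-\alpha_{r,m}+i\omega_{r,m}$, $\alpha_{r,m}>0$, and $\gamma(\lambda)=(e^\lambda-1)/\lambda$, the states are
$$
z^{(r)}_{m,t}=\gamma(\lambda_{r,m})\sum_{j\ge0}e^{j\lambda_{r,m}}\,c_{r,m}^\top U^{(r)}_{t-j}.
$$
The features driving the direct bank ($r=1$) and the cascaded bank ($r=2$) are
$$
\begin{aligned}
H^{(0)}&=\sigma\big(k_1*(WX)+b_1\big),\qquad U^{(1)}=\eta_1\odot\mathsf N(H^{(0)}),\\
H^{(1)}&=H^{(0)}+s\odot\Big(\sum_m\operatorname{Re}\big(\bar c_{1,m}z^{(1)}_m\big)+g\odot U^{(1)}\Big),\\
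U^{(2)}&=\eta_2\odot\mathsf N\big(\sigma(k_2*H^{(1)}+b_2)\big),
\end{aligned}
$$
where $W\in\mathbb R^{D\times C}$ and $b_r,\eta_r,s,g\in\mathbb R^D$.

### 3.2 Energy readout

Let $\Theta$ be the manifold of all these weights, frames, and poles, with its smooth volume. Let $\Theta_\alpha$ be the submanifold on which all decay rates are frozen at $\alpha=(\alpha_{r,m})$. We use only one of the model's statistics:
$$
Q_X(\theta)=\mathbb E\,\big|z^{(2)}_{1,0}\big|^2 .
$$
Since $\mathsf N$ is bounded, $Q_X$ is finite and continuous on $\Theta$ for every input law.

## 4 Theoretical Properties of Cascaded Energies

### 4.1 Characteristicness for the input law

We use the following part of the earlier theorem.

**Spectral theorem** (Ko et al. 2026, Theorem 1). Let $D\ge3$ and fix a decay rate. Suppose two second-order stationary processes in $\mathbb R^D$ give the same mode energy for every frequency and every $c=a+ib$ with $a,b$ orthonormal. Then they have the same matrix spectral measure, that is, the same uncentered second moments at all lags.

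Our main result replaces the spectrum of the features by the law of the input.

**Theorem 1 (Full-law characteristicness and generic separation).** Let $D\ge3$ and $1\le M\le D/2$. Let $\mathcal C$ be one of the following classes of strictly stationary processes, and assume the corresponding bound on $D$.

| | Class $\mathcal C$ | Width |
|---|---|---|
| (a) | all processes | $D\ge2C+3$ |
| (b) | $\mathbb E\,e^{a\lVert X_0\rVert}<\infty$ for every $a>0$ | $D\ge C+2$ |
| (c) | bounded processes | $D\ge C+1$ |
| (d) | bounded, and each $(X_1,\dots,X_L)$ has a continuous density on $\mathbb R^{L\times C}$ | $D\ge C$ |

If $X,X'\in\mathcal C$ and $Q_X=Q_{X'}$ on a measurable subset of $\Theta$ of positive volume, then $X$ and $X'$ have the same law. Consequently, countably many pairwise distinct laws in $\mathcal C$ have pairwise distinct energies for almost every $\theta$.

Both statements also hold on $\Theta_\alpha$ whenever $e^{-\alpha_{1,1}}$ is transcendental.

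Every positive rational $\alpha_{1,1}$ qualifies, by the Hermite–Lindemann theorem. The pole ranges used in the ALPHABET implementation define an open subset of $\Theta$, so they are covered too.

Distinct energies imply distinct feature spectra. Thus the separation hypothesis of Ko et al. holds at the cascaded bank for almost every encoder as soon as the input laws differ.

**Corollary 1 (Affine consistency and random measurements).** Assume the setting of Theorem 1.

1. Given finitely many distinct ergodic laws in $\mathcal C$, almost every $\theta$ admits an affine head with the following property. Under each law, the zero-padded, zero-initialized network applied to $X_1,\dots,X_T$ almost surely returns the correct class for all large $T$.
2. Let $\theta_1,\theta_2,\dots$ be independent draws from a probability density on $\Theta$. Almost surely, the sequence $(Q_X(\theta_i))_{i\ge1}$ distinguishes all laws in $\mathcal C$ simultaneously.

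### 4.2 Width and depth boundaries

**Proposition 1 (Necessary width and necessary cascade).**

1. If $D<C$, there are two distinct laws in class (d) under which the process $WX$ has the same law for every $W\in\mathbb R^{D\times C}$. No statistic of the network separates them.
2. There are two distinct laws in class (d) that give the same direct-bank energies and lag moments for all $D$, $M$, and $\theta$.

For $D\ge3$, the bound in (d) is therefore exact. Those in (c) and (b) are within one and two of optimal.

### 4.3 Uniqueness from boundedly many sums

Fix $y\in(0,\infty)^L$. For $x\in\mathbb R^{L\times C}$ with rows $x_j$, and $w\in\mathbb C^C$, put
$$
\Lambda_w(x)=\sum_{j=1}^Ly_j\,w\cdot x_j,\qquad S_w(x)=\sum_{j=1}^Ly_j\,e^{w\cdot x_j},
$$
where the dot product is bilinear. A measure $\nu$ satisfies condition $(\mathrm A_r)$ if
$$
\int\Lambda_{w_1}^{n_0}\,S_{w_1}^{n_1}\cdots S_{w_r}^{n_r}\,d\nu=0
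$$
for all $w_1,\dots,w_r\in\mathbb C^C$ and all integers $n_0,\dots,n_r\ge0$.

**Theorem 2 (Window-independent Cramér–Wold theorem).** Suppose $1,y_1,\dots,y_L$ are linearly independent over $\mathbb Q$. Let $\nu$ be a complex measure on $\mathbb R^{L\times C}$ with $\int e^{a\|x\|}d|\nu|<\infty$ for all $a$. If $\nu$ satisfies $(\mathrm A_{C+1})$, then $\nu=0$. If $\nu$ has a continuous, compactly supported density, $(\mathrm A_C)$ suffices.

To deduce Theorem 1, we use lagged second moments at the cascaded bank to cancel the remote past of a direct state. This reveals the law of a finite discounted sum of lifted features. Limits of the lift then produce $\Lambda_w$ and $S_w$, with $y_j=e^{-j\alpha_{1,1}}$. Appendix A contains all proofs.

## 5 Discussion and Limitations

Theorem 1 lets the encoder vary and assumes strict stationarity of the input. Varying the encoder is unavoidable, because with a fixed encoder the energies depend only on the feature spectra.

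The theorem is qualitative and concerns exact arithmetic. It gives no lower bound on the margin or upper bound on the sequence length needed, and it says nothing about training. We do not treat irregular sampling or $\varepsilon=0$.

The width threshold is determined exactly only for class (d). In particular, we do not know whether $D=C\ge3$ suffices for all bounded laws, or whether the factor two in (a) is needed.

## 6 Conclusion

At a size depending only on the number of input channels, almost every two-bank cascade separates any two given distinct stationary laws. The direct bank alone cannot do this at any size. The limitation to second-order information thus belongs to a bank with fixed input features, and it does not extend to the network as a whole.

## Appendix A: Proofs and Counterexamples

We repeatedly use that a real-analytic function on a connected manifold vanishes identically if it vanishes on a set of positive volume.

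### A.1 Uniqueness from exponential sums

We prove Theorem 2. Steps 1–5 treat $C=1$, and Step 6 treats general $C$. Write $\langle a,b\rangle_y=\sum_jy_ja_jb_j$, with norm $\|\cdot\|_y$.

**Step 1: test functions.** Assume $(\mathrm A_2)$. Dividing by $w_1^{n_0}$ and using continuity at $w_1=0$ shows that $\nu$ annihilates every polynomial in $y\cdot x$, $S_a$, and $S_b$. For imaginary $a,b$, the last two functions are bounded. By the exponential moments, $\nu$ then annihilates the exponential of any linear combination of the three.

Fix $v\in\mathbb R$. For an integer $N\ge1$ and $\psi\in\mathbb R^L$, define
$$
\Phi_N(x,\psi)=\exp\sum_jy_j\Big[N\big(e^{i(N\psi_j+vx_j)}-1-ivx_j\big)+N^2\big(e^{-i\psi_j}-1\big)\Big].
$$
Taking $a=i(NT+v)$ and $b=-iT$ gives $\int\Phi_N(x,Tx)\,d\nu(x)=0$ for every real $T$.

Let $\mathbf n,\mathbf m$ be independent vectors of independent Poisson variables, with means $Ny$ and $N^2y$. Then
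$$
\Phi_N(x,\psi)=\mathbb E\,e^{iv(\mathbf n-Ny)\cdot x+i(N\mathbf n-\mathbf m)\cdot\psi}.
$$
Averaging over $T\in[0,T_0]$ and letting $T_0\to\infty$ yields
$$
\int G_N\,d\nu=0,\qquad
G_N(x)=\mathbb E\Big[e^{iv(\mathbf n-Ny)\cdot x}\,\mathbf 1\{(N\mathbf n-\mathbf m)\cdot x=0\}\Big].\tag{1}
$$

Let $V(x)$ be the smallest subspace containing $x$ that is spanned by rational vectors, and let $q(x)$ be its dimension. An integer vector is orthogonal to $x$ exactly when it is orthogonal to $V(x)$.

Fix $x$, and write $V=V(x)$ and $q=q(x)$. Let the columns of $B\in\mathbb Z^{L\times q}$ be a basis of the lattice $V\cap\mathbb Z^L$. This basis extends to one of $\mathbb Z^L$, so $B^\top:\mathbb Z^L\to\mathbb Z^q$ is onto. The event in (1) is $B^\top\mathbf m=NB^\top\mathbf n$, and hence
$$
G_N(x)=(2\pi)^{-q}\int_{[-\pi,\pi]^q}\Phi_N(x,B\phi)\,d\phi.\tag{2}
$$

**Step 2: a bound uniform in $x$.** We claim that
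$$
|G_N(x)|\le c\,N^{-3q(x)/2},\tag{3}
$$
where $c$ denotes constants depending only on $y$.

A Poisson distribution of mean $\mu$ is unimodal, and its atoms are at most $\mu^{-1/2}$. Choose $q$ linearly independent rows of $B$ and condition on the other coordinates of $\mathbf n$. This gives $\max_k\Pr(B^\top\mathbf n=k)\le cN^{-q/2}$.

By unimodality, $\mathbf m_j$ lies in any given residue class modulo $N$ with probability at most $N^{-1}+2(N^2y_j)^{-1/2}$. By surjectivity, the kernel of $B^\top$ modulo $N$ has $N^{L-q}$ elements. Thus $\Pr(B^\top\mathbf m\in N\mathbb Z^q)\le cN^{-q}$. The product of the two bounds dominates $\Pr(B^\top\mathbf m=NB^\top\mathbf n)$, which proves (3).

**Step 3: asymptotics for fixed $x$.** We claim that, as $N\to\infty$,
$$
N^{3q/2}G_N(x)=\kappa_V\sum_{\ell\in V\cap\mathbb Z^L}e^{-2\pi iN\ell\cdot y}\,e^{-\|2\pi\ell-vx\|_y^2/2}+o(1),\tag{4}
$$
where $\kappa_V=(2\pi)^{-q/2}\det(B^\top\operatorname{diag}(y)B)^{-1/2}$. Since $\det B^\top B\ge1$, the positive numbers $\kappa_V$ are bounded above uniformly in $V$.

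For $q=0$ we have $x=0$ and $G_N(0)=1=\kappa_V$. Otherwise write $x=B\xi$, and substitute in (2)
$$
N\phi+v\xi=2\pi k+u/\sqrt N,\qquad k\in\mathbb Z^q,\quad u\in[-\pi\sqrt N,\pi\sqrt N)^q.
$$
Then $d\phi=N^{-3q/2}du$. With $\ell=Bk$ and $\psi=B\phi$, we have $N\psi=2\pi\ell-vx+Bu/\sqrt N$.

For fixed $(k,u)$, expand the two inner exponentials of $\Phi_N$ to second order. The terms in $\sqrt N\,Bu$ cancel, as do those in $Nvx$. The exponent becomes
$$
-2\pi iN\ell\cdot y-\tfrac12\|Bu\|_y^2-\tfrac12\|2\pi\ell-vx\|_y^2+o(1).
$$

It remains to dominate the integrand. On $[-\pi,\pi]^q$, the function $\sum_jy_j(1-\cos(B\phi)_j)$ vanishes only at $0$, where its Hessian is positive definite. It is therefore at least $c_B\|\phi\|^2$ for some $c_B>0$. Applying this at $u/\sqrt N$ and at $\phi$ gives
$$
|\Phi_N(x,B\phi)|\le e^{-c_B\|u\|^2-c_B\|N\phi\|^2},\qquad
\|N\phi\|\ge2\pi\|k\|-\|v\xi\|-\pi\sqrt q .
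$$
Dominated convergence in $(k,u)$ and the Gaussian integral in $u$ prove (4).

**Step 4: isolating one rational subspace.** Suppose $\nu\ne0$. Let $q$ be the least integer for which $\Omega_q=\{x:q(x)=q\}$ has positive $|\nu|$-measure.

Fix $\ell\in\mathbb Z^L$. Multiply (1) by $N^{3q/2}e^{2\pi iN\ell\cdot y}$, average over $N\le N_0$, and let $N_0\to\infty$. By (3), the integrands are uniformly bounded $|\nu|$-almost everywhere and tend to zero where $q(x)>q$. On $\Omega_q$, only the term $\ell$ of (4) survives, because $(\ell-\ell')\cdot y\notin\mathbb Z$ for $\ell'\ne\ell$. After removing a constant factor,
$$
\int_{\Omega_q}\kappa_{V(x)}\,\mathbf 1\{\ell\in V(x)\}\,e^{2\pi v\langle\ell,x\rangle_y-v^2\|x\|_y^2/2}\,d\nu(x)=0 .
$$
This holds for all $\ell$ and $v$. Given $r\in\mathbb Q^L$, take $\ell=nr$ and $v=1/(2\pi n)$, and let $n\to\infty$ through common denominators of $r$. We obtain
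$$
\int_{\Omega_q}\kappa_{V(x)}\,\mathbf 1\{r\in V(x)\}\,e^{\langle r,x\rangle_y}\,d\nu(x)=0.\tag{5}
$$

Fix a rational subspace $V$ of dimension $q$ and a point $a$ with $V(a)=V$. Such points are dense in $V$. Choose rational $r_n\in V$ tending to $a$. Any other rational subspace of dimension $q$ omits $a$, so it omits $r_n$ for large $n$. Dominated convergence in (5) gives
$$
\int_{\{x:V(x)=V\}}e^{\langle a,x\rangle_y}\,d\nu(x)=0 .
$$
This Laplace transform is entire on the complexification of $V$ and vanishes on a dense subset of $V$. Hence the restriction of $\nu$ to $\{x:V(x)=V\}$ is zero. Countably many such sets cover $\Omega_q$, a contradiction.

**Step 5: continuous densities.** Let $\nu$ have a continuous, compactly supported density $f$, and assume only $(\mathrm A_1)$. As in Step 1, for $v>0$,
$$
\int\exp\Big(N\sum_jy_j(e^{ivx_j}-1-ivx_j)\Big)f(x)\,dx=0 .
$$
Substitute $vx=2\pi\ell+u/\sqrt N$, with $\ell\in\mathbb Z^L$ and $u\in[-\pi\sqrt N,\pi\sqrt N)^L$. Only finitely many $\ell$ contribute. The exponential has modulus at most $e^{-c\|u\|^2}$, and for fixed $u$ it equals $e^{-2\pi iN\ell\cdot y}e^{-\|u\|_y^2/2}+o(1)$. Therefore
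$$
\sum_\ell e^{-2\pi iN\ell\cdot y}f(2\pi\ell/v)\longrightarrow0 .
$$
Averaging over $N$ as in Step 4 gives $f(2\pi\ell/v)=0$ for all $\ell$ and $v$. These points are dense, so $f=0$.

**Step 6: several channels.** By Fubini's theorem, there is a nonzero $u\in\mathbb R^C$ such that, for $|\nu|$-almost every $x$,
$$
r\in\mathbb Z^L,\ \ r^\top xu=0\quad\Longrightarrow\quad r^\top x=0.\tag{6}
$$
Push the measure $\prod_{d=2}^CS_{w_d}^{n_d}\,\nu$ forward under $x\mapsto xu\in\mathbb R^L$. The image has all exponential moments. Taking $w_1$ and $w_{C+1}$ to be multiples of $u$ shows that it satisfies the scalar condition $(\mathrm A_2)$. In the density case it satisfies $(\mathrm A_1)$ and has a continuous, compactly supported density. In both cases it is zero, so for every bounded Borel function $h$,
$$
\int h(xu)\prod_{d=2}^CS_{w_d}(x)^{n_d}\,d\nu(x)=0.\tag{7}
$$

Fix $k^{(2)},\dots,k^{(C)}\in\mathbb Z_{\ge0}^L$ and $v_2,\dots,v_C\in\mathbb R^C$. In (7), take $n_d=\sum_jk^{(d)}_j$ and $w_d=i(v_d+T_du)$, and replace $h(\xi)$ by $h(\xi)\exp(-i\sum_dT_d\,k^{(d)}\cdot\xi)$. Expand each power by the multinomial theorem and average over each $T_d$.

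The surviving multi-indices $k$ in factor $d$ satisfy $(k-k^{(d)})^\top xu=0$. By (6), they satisfy $k^\top x=k^{(d)\top}x$. Hence
$$
\int h(xu)\,p(xu)\exp\Big(i\sum_{d=2}^Ck^{(d)\top}xv_d\Big)d\nu(x)=0,
\qquad
p(\xi)=\prod_{d=2}^C\ \sum_{\substack{|k|=n_d\\(k-k^{(d)})\cdot\xi=0}}\binom{n_d}{k}y^k .
$$
The terms $k=k^{(d)}$ bound $p$ below by a positive constant. We may therefore take $h(\xi)=e^{ia\cdot\xi}/p(\xi)$ for any $a\in\mathbb R^L$. It follows that the Fourier transform $\widehat\nu$ vanishes at $au^\top+\sum_dk^{(d)}v_d^\top$.

Complete $u$ to a basis $u,u_2,\dots,u_C$, and take $v_d=u_d/n$ for $n=1,2,\dots$. The resulting matrices are dense in a nonempty open set. Since $\widehat\nu$ is entire, $\nu=0$. ∎

### A.2 Analyticity without moment assumptions

For unbounded inputs we do not claim analyticity in all weights, and we use only rescalings of the filters. Write $\theta=(W,k_1,k_2,\theta')$. For $\tau\in(0,\infty)^D$ and $\tau_0>0$, put
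$$
\theta[\tau,\tau_0]=(\operatorname{diag}(\tau)W,\ k_1,\ \tau_0k_2,\ \theta').
$$

**Lemma 1 (Partial analyticity).** For every stationary $X$ and fixed $(W,k_1,k_2)$, the function $Q_X(\theta[\tau,\tau_0])$ is real analytic in $(\tau,\tau_0,\theta')$.

*Proof.* Complexify a real-analytic chart around a base point. Call a function of the parameters, the input path, and time *tame* if it is real at real parameters and, on one complex neighborhood of the base point, is holomorphic in the parameters and bounded uniformly in path and time. By Cauchy's estimates, shrinking the neighborhood makes a tame function uniformly close to its base value.

Consider a preactivation with coordinates $u_d=a_dv_d+\beta_d$. Here $v_d$ is real and independent of the parameters, $a_d$ is an analytic function of the parameters alone that is positive at the base point, and $\beta_d$ is tame. We claim that
$$
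\sigma(u_d)-a_d\max(v_d,0)\quad\text{and}\quad\mathsf N(\sigma(u))\quad\text{are tame.}\tag{8}
$$

For large $|v_d|$, the real part of $u_d$ has the sign of $v_d$ and size comparable to $|v_d|$. In this range the first claim follows from $\sigma(u)=u+\sigma(-u)$ and the bound $|\sigma(u)|\le2|u|e^{\operatorname{Re}u}$ for $\operatorname{Re}u\le-1$. For the remaining bounded range of $v_d$, shrink the neighborhood until $|\operatorname{Im}u_d|\le1$. This avoids the poles of $\sigma$, which are the odd multiples of $i\pi$.

For the second claim, let $h=\sigma(u)$ have base value $h^\circ$. By the first claim, for any $\delta>0$ we have $\|h-h^\circ\|\le\delta(1+\|h^\circ\|)$ on a small enough neighborhood. For small $\delta$,
$$
\operatorname{Re}\Big(\varepsilon+\frac1D\sum_dh_d^2\Big)\ge\frac12\Big(\varepsilon+\frac{\|h^\circ\|^2}{D}\Big).
$$
Thus $\mathsf N(h)$ is holomorphic and uniformly bounded, proving (8).

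Apply (8) with $v=k_1*(WX)$ and $a_d=\tau_d$. It shows that $U^{(1)}$ is tame. The real and imaginary parts of the direct states are series in $U^{(1)}$ whose coefficients extend holomorphically with a locally uniform geometric bound, so they are tame too. The second preactivation is therefore $\tau_0\tau_d\,(k_2*\max(v,0))_{t,d}$ plus a tame function. By (8) again, $U^{(2)}$ is tame, and so is $(\operatorname{Re}z^{(2)}_{1,0})^2+(\operatorname{Im}z^{(2)}_{1,0})^2$. Its expectation is holomorphic. ∎

### A.3 From energies to finite windows

Call a number or a distribution *shared* if it is the same for $X$ and $X'$. Write $\rho=e^{-\alpha_{1,1}}$ and $v=k_1*(WX)$.

**Lemma 2 (Finite-window laws).** Let $D\ge3$, and suppose $Q_X=Q_{X'}$ on a set $E\subseteq\Theta_\alpha$ of positive volume. There is a set $F$ of pairs $(W,k_1)$, of positive Lebesgue measure, such that the law of the vector
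$$
\sum_{j=1}^L\rho^jY_{-j},\qquad Y_t=\mathsf N\big(\sigma(\tau\odot v_t+b)\big),\tag{9}
$$
is shared for all $(W,k_1)\in F$, $\tau\in(0,\infty)^D$, $b\in\mathbb R^D$, and $L\ge1$.

*Proof.* Restrict to a connected component of $\Theta_\alpha$ that meets $E$ in positive volume. Within it, each $c_{r,1}$ still ranges over all orthonormal pairs. Indeed, the frame manifold is disconnected only if $2M=D\ge4$, and then the sign of another column can be changed.

The set of $(\tau,\tau_0,\theta)$ with $\theta[\tau,\tau_0]\in E$ has positive volume. By Fubini's theorem and Lemma 1, there is a positive-measure set $E_0$ of triples $(W,k_1,k_2)$ for which the energy at $\theta[\tau,\tau_0]$ is shared for all $(\tau,\tau_0,\theta')$. Let $F$ consist of the pairs $(W,k_1)$ whose section in $E_0$ has positive measure.

Fix $(W,k_1)\in F$, a point $k_2$ of its section, $\tau$, and $b_1=b$. The process $U^{(2)}$ does not depend on the cascaded frame or poles. By the spectral theorem, $\mathbb E[U^{(2)}_{0,1}U^{(2)}_{-L,2}]$ is shared for all values of the other parameters. Set $g=0$ and $\omega_{1,1}=0$, and take three successive limits, each justified by bounded convergence.

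1. Let $\omega_{1,m}\to\infty$ for $m\ge2$. These states vanish uniformly, since $\gamma(\lambda_{1,m})\to0$.
2. Put $s=s'/\tau_0$ and let $\tau_0\to0$. The second preactivation tends to $s'\odot(k_2*\zeta)+b_2$, where $\zeta_t=\operatorname{Re}(\bar c_{1,1}z^{(1)}_{1,t})$ is bounded.
3. Set all entries of $b_2$ to $-K$ and all entries of $\eta_2$ to $-\sqrt\varepsilon\,e^K/K$, and let $K\to\infty$. Uniformly for bounded $u$,
$$
-K^{-1}e^K\sigma(u-K)\longrightarrow e^u.\tag{10}
$$
Hence $U^{(2)}$ tends uniformly to $\exp(s'\odot(k_2*\zeta))$.

The limiting expectation is entire in $k_2$ and shared on a set of positive measure. It is therefore shared for the identity taps. Thus $\mathbb E\exp(s'_1\zeta_{0,1}+s'_2\zeta_{-L,2})$ is shared.

Write the entries of $c_{1,1}$ as $r_de^{i\psi_d}$, and let $\bar Y_t=\sum_{j\ge0}\rho^jY_{t-j}$. Then
$$
\zeta_{t,d'}=\gamma(-\alpha_{1,1})\,r_{d'}\sum_d\eta_{1,d}\,r_d\cos(\psi_d-\psi_{d'})\,\bar Y_{t,d}.
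$$
When all $r_d>0$, the free parameters $\eta_1$ and $s'$ absorb the positive factors. So for all $a\in\mathbb R^D$, the following is shared:
$$
\mathbb E\exp\sum_da_d\Big[\cos(\psi_d-\psi_1)\bar Y_{0,d}-\rho^L\cos(\psi_d-\psi_2)\bar Y_{-L,d}\Big].\tag{11}
$$

Orthonormality of the pair means $\sum_dr_d^2=2$ and $\sum_dr_d^2e^{2i\psi_d}=0$. These equations have a positive solution whenever $0$ is interior to the convex hull of the points $e^{2i\psi_d}$. Since $D\ge3$, this holds on a nonempty open set of $\psi$.

The expression (11) is analytic in $\psi\in\mathbb R^D$, so it is also shared at $\psi=0$. There it is the moment generating function of the bounded vector
$$
\bar Y_0-\rho^L\bar Y_{-L}=\sum_{j=0}^{L-1}\rho^jY_{-j}.
$$
A time shift and multiplication by $\rho$ give (9). ∎

### A.4 Characteristicness and generic separation

We prove Theorem 1. A positive-volume subset of $\Theta$ has a positive-volume section in some $\Theta_\alpha$ with $\rho$ transcendental, so it suffices to treat that case.

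Put $y_j=\rho^j$. Then $1,y_1,\dots,y_L$ are rationally independent. Let $\nu_L$ be the difference of the laws of $(X_{-1},\dots,X_{-L})$ and $(X'_{-1},\dots,X'_{-L})$. By stationarity, it suffices to show that $\nu_L=0$ for all large $L$. We start from (9) and use that equality in law survives deterministic affine maps and pointwise limits.

**Class (b).** Take $(\tau_d,b_d)=(1,-K)$ for $d\le C+1$, and $(\tau_d,b_d)=(1/K,0)$ for the other channels. As $K\to\infty$, all activations tend to zero and the normalizer tends to $\sqrt\varepsilon$. By (10) and $2K\sigma(u/K)\to u$, the joint law of
$$
\sum_jy_je^{v_{-j,d}}\quad(d\le C+1),\qquad\sum_jy_jv_{-j,C+2}\tag{12}
$$
is shared for $(W,k_1)\in F$.

By the tail assumption and Hölder's inequality, the mixed moments of (12) are entire in $(W,k_1)$. They are therefore shared for all complex $(W,k_1)$. Choose identity taps, and let the first $C+2$ rows of $W$ be $w_1,\dots,w_{C+1},w_1$. This gives $(\mathrm A_{C+1})$ for $\nu_L$, and Theorem 2 applies.

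**Class (a).** We use the $C+1$ further channels $I=\{C+3,\dots,2C+3\}$ to truncate the input. The derivative
$$
\sigma'(u)=\frac{e^u(1+u+e^u)}{(1+e^u)^2}
$$
has a simple real zero $b_*$. For $d\in I$, take $(\tau_d,b_d)=(\delta,b_*)$, so that the activation is
$$
\sigma(b_*)+\tfrac12\sigma''(b_*)\,\delta^2v_{t,d}^2+O(\delta^3).
$$
Treat the other channels as in class (b). Let $K\to\infty$ first, and then $\delta\to0$.

After the first limit, the normalizer involves only the channels in $I$. In the second limit it tends to a constant $R_*>0$. At the point where $h_d=\sigma(b_*)$ for all $d\in I$, each partial derivative of $\sum_{d\in I}h_d/R(h)$ in these variables equals $\varepsilon/R_*^3\ne0$. Summing the coordinates of (9) over $I$, centering, and rescaling therefore shows that the joint law of (12) and
$$
J=\sum_{d\in I}\sum_{j=1}^Ly_j\,v_{-j,d}^2
$$
is shared.

Call the filters in $I$ *generic* if any $C$ of their rows $W_d$ are linearly independent and the quartics $p_d(z)=\sum_{l=0}^4(k_1)_{d,4l-8}\,z^l$, $d\in I$, have $4(C+1)$ distinct nonzero roots in total. This excludes a null set. We claim that, for generic filters and $L\ge16C$, $J$ is a positive definite quadratic form in $(X_t)_{-L-8\le t\le7}$.

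Suppose $J=0$. Restrict to one residue class of times modulo $4$, enumerated consecutively by $n$. For each of the first $C$ channels in $I$, the sequence $W_d\cdot X$ satisfies a recurrence of order four, so it equals $\sum_{p_d(\mu)=0}A_\mu\mu^n$. The last row in $I$ is a combination $\sum_da_dW_d$ of the others, with all $a_d\ne0$. Its recurrence gives
$$
\sum_d\ \sum_{p_d(\mu)=0}a_dA_\mu\,p_{2C+3}(\mu)\,\mu^n=0
$$
for at least $4C$ consecutive $n$. The Vandermonde determinant forces every $A_\mu=0$. Thus $X$ vanishes on the window, proving the claim.

By Fubini's theorem, we can fix generic filters in $I$ over which the section of $F$ has positive measure. For each $a>0$, the mixed moments of (12) restricted to $\{J\le a\}$ are shared on that section. They are integrals over a fixed compact set, so they are entire in the remaining filters. Specialize those filters as in class (b). Theorem 2 shows that the measure
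$$
\Pr\big((X_{-1},\dots,X_{-L})\in\,\cdot\,,\ J\le a\big)
$$
is shared. Letting $a\to\infty$ gives $\nu_L=0$.

**Classes (c) and (d).** We show that bounded inputs give $(\mathrm A_D)$. The saving comes from a complex bias, which makes one channel supply both a linear and an exponential sum.

Fix $(W,k_1)\in F$ and $\tau=(1,\dots,1)$, and let $|v_{t,d}|\le\bar v$ for both processes. Give channel 1 the real bias $b$, and apply (10) in all other channels. Write $h_j=\sigma(b+v_{-j,1})$. For scalar $h$, put $R(h)=(\varepsilon+h^2/D)^{1/2}$ and $G(h)=h/R(h)$. The joint law of
$$
\sum_jy_jG(h_j),\qquad\sum_jy_j\frac{e^{v_{-j,d}}}{R(h_j)}\quad(2\le d\le D)\tag{13}
$$
is then shared.

Both $R$ and $G$ are holomorphic on $\operatorname{Re}h>0$, where $R\ne0$ and $G'=\varepsilon/R^3$. Consider the connected domain
$$
\Omega=\{b\in\mathbb C:\ \operatorname{Re}b>\bar v+6e^{\bar v}+1,\ \ |b|<2e^{\operatorname{Re}b}\},
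$$
which contains a real half-line. For $b\in\Omega$ and real $|u|\le\bar v$, the quantity
$$
\sigma(b+u)-b=u-\frac{b+u}{1+e^{b+u}}\tag{14}
$$
has modulus at most $\bar v+6e^{\bar v}$. In particular, $\operatorname{Re}h_j>1$. The expectation of any complex polynomial in (13) is therefore holomorphic in $b\in\Omega$, and is shared throughout $\Omega$.

For $\beta\in(0,1)$, take $b=b^{(n)}=\log(2\pi n/\beta)+2\pi in$, which lies in $\Omega$ for large $n$. Along this sequence, (14) tends to $u-i\beta e^{-u}$ uniformly in $u$. Also $R(b^{(n)}+z)/R(b^{(n)})\to1$ uniformly for bounded $z$. Hence, uniformly over the inputs,
$$
\frac{G(h_j)-G(b^{(n)})}{G'(b^{(n)})}\longrightarrow v_{-j,1}-i\beta e^{-v_{-j,1}},\qquad\frac{R(b^{(n)})}{R(h_j)}\longrightarrow1 .
$$
Apply these affine rescalings to (13), pass to the limit in its mixed moments, and compare powers of $\beta$. All mixed moments of
$$
\sum_jy_jv_{-j,1},\qquad\sum_jy_je^{-v_{-j,1}},\qquad\sum_jy_je^{v_{-j,d}}\quad(2\le d\le D)
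$$
are shared for $(W,k_1)\in F$. They are entire in $(W,k_1)$, so they are shared everywhere. Identity taps and rows $-w_1,w_2,\dots,w_D$ give $(\mathrm A_D)$ for $\nu_L$. Theorem 2 yields $\nu_L=0$ when $D\ge C+1$, and in class (d) when $D\ge C$.

Finally, the energies of two distinct laws agree on a closed set, which by the above has volume zero. A countable union of such sets has volume zero. ∎

### A.5 Consistency and random measurements

We prove Corollary 1. Compare the network run on $X_1,\dots,X_T$ with its stationary version. The first features agree for $9\le t\le T-8$. The direct states then differ by $O(r^t)$ for $t\le T-8$, for some $r<1$. Since $\sigma$ and $\mathsf N$ are Lipschitz, the second features differ by $O(r^t)$ for $17\le t\le T-16$, and they are bounded at all other times.

By stability, the differences of the cascaded states have bounded sum over $1\le t\le T$. The empirical energy $\widehat Q_T$ is thus within $O(1/T)$ of the stationary time average. Birkhoff's theorem gives $\widehat Q_T\to Q_X(\theta)$ almost surely.

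For almost every $\theta$, the class values $q_i=\log(1+Q_{X^{(i)}}(\theta))$ are distinct. We use the affine head of Ko et al. (2026, Corollary 1), with logits $2q_i\log(1+\widehat Q_T)-q_i^2$. It selects the nearest $q_i$ and is therefore eventually correct.

For the second statement, the sample $(\theta_i)$ is almost surely dense in the support of the sampling distribution, which has positive volume. On this event, two energy functions that agree on the sample agree on the support by continuity. Theorem 1 applies. ∎

### A.6 Indistinguishable processes

We prove Proposition 1. For part 1, take $n=C$ and $p(x)=\det x$ on $\mathbb R^{n\times C}$. For part 2, take $n=11$ and $p(x)=\prod_{j=1}^{11}x_{j,1}$. In both cases $p$ is linear in each row.

Let $f$ be an even, smooth, compactly supported probability density on $\mathbb R$ that is positive on $[-1,1]$. Let $\chi$ be smooth and compactly supported in $(-1,1)^{n\times C}$, with integral one. For small $\delta>0$,
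$$
f_\delta(x)=\prod_{j,c}f(x_{j,c})+\delta\,p(\partial)\chi(x)
$$
is a probability density. Its Fourier transform agrees with that of $f_0$ at every frequency $\Xi$ with $p(\Xi)=0$. In particular, any $n-1$ rows have the same joint law under $f_\delta$ and $f_0$.

Form $X$ by concatenating independent blocks with density $f_\delta$ and shifting by an independent uniform phase in $\{0,\dots,n-1\}$. Let $X'$ have independent entries with density $f$. Both processes are stationary and belong to class (d).

Their laws differ. Indeed, $\mathbb E\,p(X'_1,\dots,X'_n)=0$, and a length-$n$ window of $X$ that is not aligned with a block has density $f_0$. Integration by parts therefore gives
$$
\mathbb E\,p(X_1,\dots,X_n)=\frac{\delta}{n}\int p\cdot p(\partial)\chi=\frac{(-1)^n\delta}{n}\,p(\partial)p\ne0,
$$
since $p(\partial)p$ is a positive constant.

In part 1, the Fourier transform of a projected block $xW^\top$ involves only frequencies $\Xi$ of rank at most $D<C$. At these, $\det\Xi=0$. Thus $WX$ and $WX'$ have the same law.

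In part 2, any ten time points have the same joint law under $X$ and $X'$. Each product $U^{(1)}_tU^{(1)\top}_{t'}$ depends on at most ten time points. The direct-bank energies and lag moments are absolutely convergent linear combinations of the expected entries of these products, so they agree. ∎

## References

Amir, T.; Gortler, S. J.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*. arXiv:2306.06529.

Bélisle, C.; Massé, J.-C.; and Ransford, T. 1997. When is a probability measure determined by infinitely many projections? *Annals of Probability* 25: 767–786.

Boyd, S.; and Chua, L. 1985. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems* 32: 1150–1161.

Chevyrev, I.; and Oberhauser, H. 2022. Signature moments to characterize laws of stochastic processes. *Journal of Machine Learning Research* 23. arXiv:1810.10971.

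Cuesta-Albertos, J. A.; Fraiman, R.; and Ransford, T. 2007. A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability* 20: 201–209.

Czaja, W.; Kolstoe, B.; and Koralov, D. 2026. Stationary process scattering. arXiv:2612.33593.

Gonon, L.; and Ortega, J.-P. 2020. Reservoir computing universality with stochastic inputs. *IEEE Transactions on Neural Networks and Learning Systems* 31. arXiv:1807.02621.

Ko, D.; Kim, J.; Kwon, O. S.; and Jung, J. H. 2026. ALPHABET: A Laplace-pole history aggregator with banked exponential transport. arXiv:2608.24051.

Mallat, S. 2012. Group invariant scattering. *Communications on Pure and Applied Mathematics* 65: 1331–1398.

Orvieto, A.; De, S.; Gulcehre, C.; Pascanu, R.; and Smith, S. L. 2024. Universality of linear recurrences followed by non-linear projections: Finite-width guarantees and benefits of complex eigenvalues. *ICML*. arXiv:2307.11888.

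Wieck-Sosa, M.; and Shalizi, C. R. 2026. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.

Yarotsky, D. 2021. Elementary superexpressive activations. *ICML*. arXiv:2102.10911.
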